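# How Large Must a Pre-Trained Representation Be to Stabilize Fitted Q-Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration (FQI) can blow up on offline data even when its features were pre-trained on the task. We ask whether better features can always prevent this, and how many are needed. Consider evaluating one policy on $k$ reward functions, with effective horizon $H$ and ridge parameter $\lambda$. Supervised regression needs $k$ features. We show that in every MDP, $O(kH\log(H/\lambda))$ explicit features make FQI a contraction on every data distribution, and make it accurate whenever the data cover the target policy.

For $k\ge5$ and polynomially small $\lambda$, this dimension is worst-case optimal among all bounded measurable representations that realize the value functions exactly with polynomially bounded weights. Below it, FQI overshoots by a power of $1/\lambda$ on a single data distribution, and it is unbounded if the data may change between rounds. In a second MDP, it is unstable on a single distribution after a small perturbation of the features.

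In the same regime, with changing data, a representation shared by two policies can require dimension superpolynomial in $H\log(1/\lambda)$. On a fixed distribution, the mean dynamics of temporal difference learning need only $O(k\sqrt H\log(H/\lambda))$ features.

## 1 Introduction

Wang, Wu, Salakhutdinov and Kakade (2021) trained neural networks online, froze the last hidden layer, and used it for offline policy evaluation. The features worked on data from the target policy. When data from other policies were added, the error of FQI grew, sometimes exponentially. The authors concluded that offline RL asks more of a representation than supervised learning does, and suggested that different pre-training might supply it.

This leaves two questions. Does a small representation with the required property always exist? If so, how much larger must it be than one that suffices for regression?

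Hardness results for offline RL do not answer these questions, because an adversary chooses their features. Positive results usually assume Bellman completeness without saying whether a small complete representation exists. In pre-training, the MDP comes first, a designer then chooses the features, and the offline data come last. We study the problem in that order.

**Our Contributions.**

- **A stable representation always exists (Theorem 4.1).** Any $k$ features can be extended to $O(kH\log(H/\lambda))$ features on which FQI is stable under arbitrary distribution shift. The guarantee tolerates small feature errors. Under concentrability it gives polynomial sample complexity.
- **This dimension is optimal (Theorems 5.1 and 5.2).** The lower bounds assume exact realizability with bounded weights and a polynomially small ridge. Theorem 5.1 also needs $k\ge5$. They make no continuity, conditioning or architectural assumption on the features.
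- **Sharing features is expensive (Theorem 5.4).** Two policies can each be given a small stable representation. If the data may change between rounds, a common representation can require dimension exceeding every fixed power of $H\log(1/\lambda)$.
- **The cost depends on the algorithm (Theorem 4.2).** On a fixed data distribution, LSTD and the mean dynamics of TD need only $\sqrt H$ in place of $H$.

## 2 Related Work

**Theoretical Understanding.** Realizability and coverage do not suffice for offline RL (Wang, Foster and Kakade, 2021; Foster et al., 2022; Jia et al., 2024), while completeness and coverage do (Duan, Jia and Wang, 2020). Perdomo et al. (2022) and Amortila et al. (2026) analyze FQI or LSTD for given features and given data. Van der Laan and Kallus (2026) stabilize FQI by reweighting the data. We keep the algorithm fixed and optimize over the features before the data are known.

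**Representation Design.** The closest work is Ghosh and Bellemare (2020). They prove that invariant subspaces give stable off-policy TD, treat approximate invariance, and propose an orthogonalized Krylov basis. Their approximate guarantee depends on the data distribution and on spectral properties of the transition matrix. Krylov features go back to Petrik (2007) and Parr et al. (2008). State aggregation is always stable (Gordon, 1995), but can need exponentially many cells in $k$.

Our FQI features are Krylov features with geometric weights, as in the shift model of Rota (1960). Our TD features are Laguerre filters (Wahlberg, 1991). The new upper-bound claim is a guarantee that is uniform over MDPs and data distributions. We know of no earlier dimension lower bound for stability that covers all representations. Ours use the classical smoothing effect of averaging along random lines and the extremal norm of Rota and Strang (1960).

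## 3 Background

**Discounted Markov Decision Process.** Let $\mathcal X$ be the set of state-action pairs. A target policy $\pi$ induces a Markov operator $P$ on functions on $\mathcal X$. We take $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$.

**Value Function.** A task is a reward function $r$, with value function $Q=(I-\gamma P)^{-1}r$. There are $k$ tasks, scaled so that $|Q_i|\le1$.

**Linear Function Approximation.** A representation is a measurable map $\phi:\mathcal X\to\mathbb R^d$. We write $f_\theta=\phi^\top\theta$.

**Assumption 1 (Realizability).** $\|\phi(x)\|\le1$ for all $x$, and $Q_i=f_{\theta_i^*}$ with $\|\theta_i^*\|\le B$ for each task.

The $k$ features $(Q_1,\dots,Q_k)/\sqrt k$ satisfy this assumption with $B=\sqrt k$.

**Offline Reinforcement Learning.** For a distribution $\mu$ on $\mathcal X$, let
$$\Lambda_\mu=\mathbb E_\mu[\phi\phi^\top],\qquad L_\mu=(\Lambda_\mu+\lambda)^{-1}\mathbb E_\mu[\phi\,(P\phi)^\top].$$
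Given data distributions $\mu_1,\mu_2,\dots$, FQI starts at $\theta_0=0$ and computes
$$\theta_t=(\Lambda_{\mu_t}+\lambda)^{-1}\mathbb E_{\mu_t}[\phi\,(r+\gamma Pf_{t-1})],\qquad f_t=f_{\theta_t}.$$
The usual case is $\mu_t\equiv\mu$. Changing data model a changing replay buffer, or a separate dataset for each round. Expectations are exact unless we mention samples.

**Notation.** We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Let $\theta=(\Lambda_\mu+\lambda)^{-1}\mathbb E_\mu[\phi u]$ be the ridge fit of a target $u$. The singular value decomposition gives, for every $\bar\theta$,
$$\|f_\theta-f_{\bar\theta}\|_\mu\le\|u-f_{\bar\theta}\|_\mu+\sqrt\lambda\|\bar\theta\|,\qquad \|\theta\|\le\|\bar\theta\|+\|u-f_{\bar\theta}\|_\mu/\sqrt\lambda.\tag{1}$$

## 4 An Analysis of Offline RL with Extended Features

Let $\psi:\mathcal X\to\mathbb R^k$ be any representation with $\|\psi\|\le1$, such as a pre-trained layer. Fix $\lambda\in(0,1]$ and put
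$$\beta=\sqrt\gamma,\qquad \eta=\frac{\sqrt\lambda}{16H},\qquad m=\lceil2H\log(1/\eta)\rceil.$$
Define the $km$ features
$$\phi^\circ=H^{-1/2}\big(\psi,\ \beta P\psi,\ \dots,\ \beta^{m-1}P^{m-1}\psi\big).$$
Then $\|\phi^\circ\|\le1$. A task with $Q=\psi^\top w$ is realized by $\theta^*=\sqrt H(w,0,\dots,0)$.

Call a distribution $\nu$ *on-policy* if $\gamma\nu P\le\nu$. This includes stationary distributions and discounted occupancy measures.

**Theorem 4.1.** *In any MDP, let $\phi$ satisfy $\sup_x\|\phi(x)-\phi^\circ(x)\|\le\eta$. Run FQI with $\phi$ on a task $Q=\psi^\top w$, and let $B=\max(1,\|\theta^*\|)$.*

*(a) For every $\mu$, $\|\gamma L_\mu\|\le1-1/(4H)$. For every sequence of data distributions, $\|\theta_t-\theta^*\|\le5HB$ for all $t$.*

*(b) If $\nu$ is on-policy and $\nu\le C\mu_t$ for all $t$, then*
$$\|f_t-Q\|_\nu\le\gamma^{t/2}+20H^2B\sqrt{C\lambda}.$$

*(c) Suppose FQI reuses $N\ge C_0\,dH^2\lambda^{-1}\log(2d/\delta)$ independent transitions from $\mu$, with observed rewards in $[-2,2]$. Here $C_0$ is an absolute constant. With probability at least $1-\delta$, the same bounds on $\theta_t$ and $f_t$ hold for all $t$.*

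*Proof Sketch.* Up to a small error, $\gamma P$ acts on parameters as $\beta S$, where $S$ is the block shift. So $\gamma L_\mu\approx\beta(\Lambda_\mu+\lambda)^{-1}\Lambda_\mu S$. This matrix has norm at most $\beta$ for every $\mu$. ∎

**Temporal Difference Learning.** The mean dynamics of regularized TD are
$$\dot\theta=\mathbb E_\mu[\phi\,(r+\gamma Pf_\theta-f_\theta)]-\lambda\theta,\qquad\theta(0)=0.$$
Their equilibrium $\theta_\infty$ is the regularized LSTD solution.

**Theorem 4.2.** *In any MDP, there is a representation with $\|\phi\|\le1$ and $d=O(k\sqrt H\log(H/\lambda))$ that realizes each task $Q=\psi^\top w$ with weight norm $B=O(H^{5/4}\|w\|)$. For every fixed $\mu$, the TD dynamics converge and $\sup_t\|\theta(t)\|=O(dH^2B)$. If $\nu\le C\mu$ is on-policy, then $\|f_{\theta_\infty}-Q\|_\nu=O(H^2B\sqrt{C\lambda})$.*

## 5 Lower Bounds for Arbitrary Representations

There is an absolute constant $c>0$ such that the next two theorems hold whenever
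$$\max(k,H,B)\le\lambda^{-c},\qquad d\le c\,kH\log(1/\lambda).\tag{2}$$

**Theorem 5.1 (Exact features).** *For $k\ge5$ there is a deterministic MDP with $k$ tasks in which every representation satisfying Assumption 1 and (2) fails in both of the following ways.*

*(a) For every distribution $\nu$, there is a single data distribution $\mu\ge\lambda^{3/4}\nu$ on which $\|f_t\|_\infty>\lambda^{-c}$ for some task and some $t=O(H\log(1/\lambda))$.*

*(b) For the first task, $\gamma^t\|f_t\|_\infty$ is unbounded over rounds and sequences of data distributions.*

The failure in (a) occurs on data that suffice for regression. By the Kiefer–Wolfowitz theorem, we can choose $\nu$ with $\phi^\top\Lambda_\nu^{+}\phi\le2d$ everywhere. By (1), ridge regression on the true values under the same $\mu$ then has error at most $B\sqrt{2d}\,\lambda^{1/8}$ at every state.

**Theorem 5.2 (One distribution, perturbed features).** *For $k\ge1$ there is an MDP with $k$ tasks with the following property. For every $\phi$ satisfying Assumption 1 and (2), there are features within $\eta$ of $\phi$ and a distribution $\mu$ for which $\gamma L_\mu$ has spectral radius greater than one.*

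Here $\eta$ is the feature error that Theorem 4.1 tolerates. Apply that theorem to $\psi=(Q_1,\dots,Q_k)/\sqrt k$. For $k\ge5$ and $\lambda\le(kH)^{-C_1}$, with $C_1$ an absolute constant, the worst-case dimension needed to avoid each of the three failures, using weights of norm at most $\lambda^{-c}$, is
$$\Theta\big(kH\log(1/\lambda)\big).$$

**The Hard Instance.** For Theorem 5.1, a *label* is a vector $(1,Y,z,b)\in\mathbb R^k$ with $Y\in[-1,1]^2$, $z\in\{0,1\}$ and $b\in\{\pm1\}^{k-4}$. A state is an infinite sequence of labels $(q_0,q_1,\dots)$. The only action deletes the first label and pays the reward vector $q_0-\gamma q_1$. Thus $(Q_1,\dots,Q_k)=q_0$.

We show that stable features must also represent the signs $b$ of many future labels. The tool is to place the data near a line in the $Y$-plane.

Let $b$ now denote an array of independent uniform signs, and let $y$ be independent and uniform on $[0,1]$. Given $a_0,a_1\in[0,1/4]$, a sign index $j$ and $\varepsilon\in(0,1/4]$, define two laws of $(Y,b)$:
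$$\omega:\ Y=(a_0+a_1y,\ y),\qquad \omega_{\varepsilon,j}:\ Y=(a_0+a_1y+\varepsilon b_j,\ y).$$

**Lemma 5.3.** *Let $\mathcal G$ be a $D$-dimensional space of bounded measurable functions of $(Y,b)$. Fix $W$ pairs $(\varepsilon,j)$. There are $a_0,a_1$ such that, for all these pairs and all $g,g'\in\mathcal G$,*
$$|\mathbb E_{\omega_{\varepsilon,j}}[gg']-\mathbb E_\omega[gg']|\le6WD^2\varepsilon^{1/4}\|g\|_\infty\|g'\|_\infty.$$

*Proof Sketch of Theorem 5.1.* Put $v=\theta_2^*-a_1\theta_3^*-a_0\theta_1^*$. Then
$$\|v\|\le2B,\qquad f_{v/\varepsilon}=b_j\quad\text{under }\omega_{\varepsilon,j}.\tag{3}$$
So regression under $\omega_{\varepsilon,j}$ can always fit the sign $b_j$. Either the fit is very large somewhere, or Lemma 5.3 shows that it also fits $b_j$ under $\omega$. If FQI stays bounded, this happens for $\Omega(kH\log(1/\lambda))$ orthonormal signs under the single law $\omega$. ∎

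**Policy Comparison.** Comparing policies with one pre-trained network requires the same features to be stable for each policy.

**Theorem 5.4.** *For $k\ge5$ there is a deterministic MDP with two policies and $k$ tasks, in which both policies have the same value functions, with the following property. For every integer $J\ge1$ there is $c_J>0$, depending only on $J$, such that if Assumption 1 holds and*
$$\max(k,H,B)\le\lambda^{-c_J},\qquad d\le k\big(c_JH\log(1/\lambda)\big)^J,$$
*then the conclusion of Theorem 5.1(b) holds for at least one of the two policies.*

Each run of FQI in this theorem evaluates one fixed policy. Only the features are shared.

## 6 Further Methodological Discussion

**Why several tasks?** With one task whose reward is bounded below by a positive constant, the single feature $\phi=Q$ is stable, since $0\le\gamma PQ=Q-r$. With several tasks, the span must also contain their signed combinations.

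**Why a small ridge?** If $\lambda\ge1$, then (1) shows that every representation with $\|\phi\|\le1$ is stable. But the ridge limits accuracy even in supervised regression. If the target is $1$ on a state of mass $\lambda/2$ and $0$ elsewhere, the root mean squared error is at least $\sqrt{\lambda/8}$. So $\sqrt\lambda$ should be read as the desired accuracy.

**What is not proved?** For exact features and one fixed distribution, we prove a large overshoot but not divergence as $t\to\infty$. Our divergence results use either changing data or perturbed features. We give no lower bound for TD. The upper bounds specify which features to learn, but do not bound the cost of learning them.

## 7 Discussion and Implications

**Representation Learning in Offline RL.** For a fixed policy, the instability of FQI can always be removed by changing the features. The added features are predictions of future features, with geometrically decreasing scale. In the worst case this multiplies the dimension by $\Theta(H\log(1/\lambda))$, and no other design does better in the regime above.

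**Implications for Empirical Practice.** A representation that fits the value function perfectly may still be too small for FQI. A size that suffices for TD may not suffice for FQI. Features that are stable for one policy give no guarantee for another.

## References

- Amortila, Huang, Krishnamurthy and Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Duan, Jia and Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. ICML.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: fundamental barriers for value function approximation. COLT.
- Ghosh and Bellemare (2020). Representations for stable off-policy reinforcement learning. ICML.
- Gordon (1995). Stable function approximation in dynamic programming. ICML.
- Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: role of state aggregation and trajectory data. COLT.
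- Parr, Li, Taylor, Painter-Wakefield and Littman (2008). An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. ICML.
- Perdomo, Krishnamurthy, Bartlett and Kakade (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- Petrik (2007). An analysis of Laplacian methods for value function approximation in MDPs. IJCAI.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability.
- Rota (1960). On models for linear operators. Communications on Pure and Applied Mathematics.
- Rota and Strang (1960). A note on the joint spectral radius. Indagationes Mathematicae.
- Trefethen and Embree (2005). *Spectra and Pseudospectra*. Princeton University Press.
- Tropp (2015). *An Introduction to Matrix Concentration Inequalities*.
- Van der Laan and Kallus (2026). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
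- Wahlberg (1991). System identification using Laguerre models. IEEE Transactions on Automatic Control.
- Wang, Foster and Kakade (2021). What are the statistical limits of offline RL with linear function approximation? ICLR.
- Wang, Wu, Salakhutdinov and Kakade (2021). Instabilities of offline RL with pre-trained neural representation. arXiv:2103.04947.

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

Let $S(\Delta^0,\dots,\Delta^{m-1})=(0,\Delta^0,\dots,\Delta^{m-2})$. Since $\beta^m\le\eta$, the functions $\gamma(P\phi^\circ)^\top\Delta$ and $(\phi^\circ)^\top\beta S\Delta$ differ by at most $\eta\|\Delta\|$. Hence
$$|\gamma Pf_\Delta-f_{\beta S\Delta}|\le3\eta\|\Delta\|.$$
By (1) and $\beta\le1-1/(2H)$, we get $\|\gamma L_\mu\|\le\beta+3\eta/\sqrt\lambda\le1-1/(4H)$.

We treat exact expectations and samples together. Write $\Delta=\theta_{t-1}-\theta^*$, $\bar\theta=\theta^*+\beta S\Delta$ and $M=B+\|\Delta\|$. The same calculation gives
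$$|r+\gamma Pf_{t-1}-f_{\bar\theta}|\le3\eta M.\tag{4}$$
Let $\Sigma$ be the exact or empirical covariance of the round, plus $\lambda I$.

With samples, the noise in the $i$-th target is $\zeta_i^\top(1,\theta_{t-1})$. Given the inputs $x_i$, the vectors $\zeta_i$ are independent and centered, with $\|\zeta_i\|\le6$. Put $Z=N^{-1}\sum_i\Sigma^{-1/2}\phi(x_i)\zeta_i^\top$. Since $\sum_i\|\Sigma^{-1/2}\phi(x_i)\|^2\le Nd$, Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives, with probability $1-\delta/2$,
$$\|Z\|_F\le6\sqrt{2d\log(4/\delta)/N}\le\eta/2.$$
The matrix Chernoff bound (Tropp, 2015) gives $\Lambda_\mu\preceq2\Sigma$ with probability $1-\delta/2$, because $N\gtrsim\lambda^{-1}\log(2d/\delta)$. With exact expectations, $Z=0$ and both bounds are automatic.

In either case,
$$\theta_t=\bar\theta-\lambda\Sigma^{-1}\bar\theta+\Sigma^{-1/2}\xi,\qquad\|\xi\|\le4\eta M.$$
As $0\preceq\lambda\Sigma^{-1}\preceq I$,
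$$\|\theta_t-\theta^*\|\le\beta\|\Delta\|+B+\frac M{4H}\le\Big(1-\frac1{4H}\Big)\|\Delta\|+\frac98B.$$
Induction gives $\|\theta_t-\theta^*\|\le5HB$, so $M\le5.5HB$.

Next, $\|\Sigma^{1/2}(\theta_t-\bar\theta)\|\le(\sqrt\lambda+4\eta)M$. Together with (4), this yields
$$\|f_t-r-\gamma Pf_{t-1}\|_{\mu_t}\le10HB\sqrt\lambda.$$
For on-policy $\nu$, Jensen's inequality gives $\|\gamma Pg\|_\nu\le\beta\|g\|_\nu$. Therefore
$$\|f_t-Q\|_\nu\le\beta\|f_{t-1}-Q\|_\nu+10HB\sqrt{C\lambda}.$$
Summing the geometric series completes the proof. ∎

### A.2 Proof of Theorem 4.2

**Construction.** Put $s=\sqrt{1-\gamma^2}$ and $\varrho=\gamma/(1+s)$. Then $1-\varrho\ge s/2\ge1/(2\sqrt H)$. Define $\mathcal B=(P-\varrho)(I-\varrho P)^{-1}$.

The function $((z-\varrho)/(1-\varrho z))^j$ has derivative at most $2j/(1-\varrho)$ in modulus on the unit circle. By Parseval and Cauchy–Schwarz, its Taylor coefficients have $\ell_1$ norm at most $1+4j/(1-\varrho)$. This also bounds $\|\mathcal B^j\psi(x)\|$. So, for some $1\le Z=O(H^{5/4})$,
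$$\phi=Z^{-1}\big(\varrho^{j/2}\mathcal B^j\psi\big)_{0\le j<m}$$
has norm at most one. It realizes $Q$ with $\theta^*=Z(w,0,\dots,0)$.

Let $V=\sqrt\varrho\,S$. Then $\varrho\mathcal Bf_u=f_{Vu}$ up to an error of $\mathrm{poly}(H,m)\varrho^{m/2}\|u\|$. Direct calculation gives
$$(I-\gamma P)(I+\varrho\mathcal B)=s(I-\varrho\mathcal B).$$
Apply this to $f_u$ with $u=(I+V)^{-1}\theta$. For a suitable $m=O(\sqrt H\log(H/\lambda))$, we obtain
$$(I-\gamma P)f_\theta=f_{G\theta}+e_\theta,\qquad G=s(I-V)(I+V)^{-1},\qquad |e_\theta|\le\sqrt{\tfrac{\lambda}{4H}}\,\|\theta\|.$$
Moreover $\|G\|\le8$, and for complex $\theta$,
$$\operatorname{Re}\langle G\theta,\theta\rangle=s(\|u\|^2-\|Vu\|^2)\ge\|\theta\|^2/(8H).$$

**Stability.** Write $\Lambda=\Lambda_\mu$ and $A=\mathbb E_\mu[\phi(\phi-\gamma P\phi)^\top]$. Suppose $(z+A)\theta=y$ with $\operatorname{Re}z\ge\lambda$, and put $p=\theta-y/z$. Then
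$$zp+\Lambda G\theta+\mathbb E_\mu[\phi e_\theta]=0,$$
so $p$ lies in the range of $\Lambda$. Take the inner product with $\Lambda^+p$, and write $q^2=\langle p,\Lambda^+p\rangle$. This gives
$$\frac{\|\theta\|^2}{8H}-\frac{8\|\theta\|\|y\|}{|z|}\le\operatorname{Re}\langle G\theta,p\rangle\le\sqrt{\tfrac\lambda{4H}}\|\theta\|q-\lambda q^2\le\frac{\|\theta\|^2}{16H}.$$
Hence $\|(z+A)^{-1}\|\le128H/|z|$. All eigenvalues of $A+\lambda$ therefore have positive real part, and TD converges. Its limit satisfies
$$\Delta:=\theta_\infty-\theta^*=-\lambda(A+\lambda)^{-1}\theta^*,\qquad\|\Delta\|\le128HB.$$

The Kreiss matrix theorem (Trefethen and Embree, 2005) states that a $d\times d$ matrix $X$ satisfies
$$\sup_{t\ge0}\|e^{-tX}\|\le ed\sup_{\operatorname{Re}z>0}\operatorname{Re}z\,\|(z+X)^{-1}\|.$$
Since $\theta(t)=(I-e^{-t(A+\lambda)})\theta_\infty$, we get $\|\theta(t)\|=O(dH^2B)$.

**Accuracy.** Take the inner product of $\Lambda G\Delta+\mathbb E_\mu[\phi e_\Delta]=-\lambda\theta_\infty$ with $G\Delta$. This gives $\|f_{G\Delta}\|_\mu=O(HB\sqrt\lambda)$, and hence the same bound on $\|(I-\gamma P)f_\Delta\|_\mu$. Finally, $\|f_\Delta\|_\nu\le2H\|(I-\gamma P)f_\Delta\|_\nu$ for on-policy $\nu$. ∎

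### A.3 Proof of Lemma 5.3

Draw $(a_0,a_1)$ uniformly from $[0,1/4]^2$. Fix a function with $|g|\le1$, extended by zero outside its domain. Put
$$\delta(u,y,b)=g(u+\varepsilon b_j,y,b)-g(u,y,b),\qquad e_g=\mathbb E_{y,b}\,\delta(a_0+a_1y,y,b).$$
Expand $e_g^2$ using independent copies $(y,b)$ and $(y',b')$, and condition on them. The integrand is $F(a_0-\alpha y',a_1+\alpha)-F(a_0,a_1)$, where
$$\alpha=\frac{\varepsilon b_j}{y-y'},\qquad F(a_0,a_1)=g(a_0+a_1y,y,b)\,\delta(a_0+a_1y',y',b').$$
We have $|F|\le2$. The translation changes the uniform law on the square by at most $8|\alpha|$ in total variation. So the conditional mean is at most $\min(4,32|\alpha|)\le\sqrt{128|\alpha|}$. Since $\mathbb E|y-y'|^{-1/2}=8/3$, we get $\mathbb E|e_g|\le6\varepsilon^{1/4}$.

Take an Auerbach basis $g_1,\dots,g_D$ of $\mathcal G$. Its elements have sup norm one, and every $g\in\mathcal G$ has coefficients bounded by $\|g\|_\infty$. The sum of $\varepsilon^{-1/4}|e_{g_pg_q}|$ over all $p,q$ and all $W$ pairs has mean at most $6WD^2$. Choose a line on which the sum is at most this value, and expand $gg'$ in the basis. ∎

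### A.4 Proof of Theorem 5.1(a)

From now on, $T=\lceil10cH\log(1/\lambda)\rceil$. We have $\log(1/\gamma)\le2/H$ and $\lambda^{-c}\ge2$. So $k,H,B,T,d,\gamma^{-T}$ and all absolute constants are at most $\lambda^{-O(c)}$.

We also use one counting fact. If $n$ orthonormal functions are each within $1/2$ of a $d$-dimensional space, then summing the squared norms of their projections gives
$$d\ge3n/4.\tag{5}$$

**The data.** Identify $(Y,b)$ with the state $((1,Y,0,b_t))_{t\ge0}$. Index the coordinates of $b_t$ by $i=5,\dots,k$. The law $\omega$ is stationary.

Let $\varepsilon=\lambda^{1/4}$ and $p=\lambda^{3/4}$. Apply Lemma 5.3 to the span of the coordinates of $\phi$, $P\phi$ and $b_0,\dots,b_T$, with the pairs $(\varepsilon,(t,i))$ for $1\le t\le T$. Define
$$\mu^0=(1-p)\omega+p\nu,\qquad\mu^{t,i}=(1-p)\omega_{\varepsilon,(t,i)}+p\nu.$$
Suppose that, on each of these distributions and for each task, the first $T$ iterates are bounded by $\lambda^{-c}$.

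Fix a task $i\ge5$. Let $F_t=Q_i-\gamma^tP^tQ_i$ be the iterates of exact value iteration. On the states above, $F_t=b_{0,i}-\gamma^tb_{t,i}$.

Consider differences of FQI iterates, regression targets and the functions $F_t$. By Lemma 5.3, the mean of a product of two such differences changes by at most $\zeta=\lambda^{1/16-O(c)}$ when any of our distributions is replaced by $\omega$.

**The runs are close.** Compare the run $f_s$ on $\mu^{t,i}$ with the run $f_s^0$ on $\mu^0$. Let their targets be $u_s$ and $u_s^0$, and put $D_s=f_s-f_s^0$. Subtracting the normal equations gives
$$\mathbb E_{\mu^{t,i}}[(u_s-f_s)D_s]-\mathbb E_{\mu^0}[(u_s^0-f_s^0)D_s]=\lambda\|\theta_s-\theta_s^0\|^2\ge0.$$
Thus $\|D_s\|_\omega^2\le\langle u_s-u_s^0,D_s\rangle_\omega+2\zeta$. By stationarity, $\|D_s\|_\omega^2\le\gamma^2\|D_{s-1}\|_\omega^2+4\zeta$. So
$$\|D_s\|_\omega\le2\sqrt{H\zeta}\qquad(s\le T).\tag{6}$$

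**The runs track value iteration.** Let $\bar\theta=\theta_i^*-\gamma^tv/\varepsilon$. By (3), $\|\bar\theta\|\le3B/\varepsilon$ and $f_{\bar\theta}=F_t$ under $\omega_{\varepsilon,(t,i)}$. Hence $\|f_{\bar\theta}-F_t\|_{\mu^{t,i}}\le5B\lambda^{1/8}$. For the run on $\mu^{t,i}$, inequality (1) gives
$$\|f_t-F_t\|_{\mu^{t,i}}\le\|\gamma P(f_{t-1}-F_{t-1})\|_{\mu^{t,i}}+13B\lambda^{1/8}.$$
Transfer both norms to $\omega$, and use (6) at rounds $t-1$ and $t$. With $E_t=\|f_t^0-F_t\|_\omega$, we obtain
$$E_t\le\gamma E_{t-1}+4\sqrt{H\zeta}+2\sqrt\zeta+13B\lambda^{1/8}.$$
Since $E_0=0$, this gives $E_t\le\lambda^{1/32-O(c)}$.

For small $c$, the function $\gamma^{-t}(Q_i-f_t^0)$ is therefore within $1/2$ of $b_{t,i}$ in $L^2(\omega)$. It lies in the span of the features. By (5), $d\ge\frac34(k-4)T\ge\frac3{20}kT$, which contradicts (2). ∎

### A.5 Proofs of Theorems 5.1(b) and 5.4

**The MDP for two policies.** Let $\tau$ range over infinite binary trees with a label at each node. The states are $(\tau,0)$ and $(\tau,1)$. At $(\tau,0)$ the only action leads to $(\tau,1)$. At $(\tau,1)$, action $a\in\{1,2\}$ leads to $(\tau_a,0)$, where $\tau_a$ is the $a$-th subtree. Policy $\pi_a$ chooses $a$ whenever there is a choice.

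Write $q(s)$ for the root label of state $s$. A transition from $s$ to $s'$ pays $q(s)-\gamma q(s')$. Every policy then has value vector $q(s)$.

The next two lemmas apply to a fixed policy $\pi$ in either MDP. Call $(s,\pi(s))$ a *$\pi$-pair*. Call $\phi$ *tame* for $\pi$ if the conclusion of Theorem 5.1(b) fails. Define
$$\mathcal N(\theta)=\sup\ \gamma^{2t}\,|\phi(x)^\top L_{\mu_t}\cdots L_{\mu_1}\theta|,$$
where the supremum is over $t\ge0$, data sequences and $\pi$-pairs $x$. Then $|f_\theta|\le\mathcal N(\theta)$ on $\pi$-pairs, and $\mathcal N(L_\mu\theta)\le\gamma^{-2}\mathcal N(\theta)$.

**Lemma A.1.** *Suppose $\phi$ is tame and $\lambda B^2H\le1$. There is a $\pi$-pair $x^*$ such that $\mathcal N(\phi(x))\le4\gamma^{-3\ell}$ whenever $x$ reaches $x^*$ in $\ell\ge1$ steps.*

*Proof.* Since $Q_1\equiv1$, we have $\|\phi\|\ge1/B$ everywhere. Let $\theta_1$ be the first iterate for task 1 on a point mass at a $\pi$-pair. Then $\mathcal N(\theta_1)>0$.

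Two runs on $\mu_1,\dots,\mu_t$, with and without this extra first round, differ by $\gamma^tL_{\mu_t}\cdots L_{\mu_1}\theta_1$. Tameness gives $\mathcal N(\theta_1)<\infty$. Choose a term that attains half this supremum, and rescale. We obtain $\theta^\circ$ and $x^*$ with $f_{\theta^\circ}(x^*)=1$ and $\mathcal N(\theta^\circ)\le2$.

Apply to $\theta^\circ$ the $\ell$ matrices $L_\mu$ of the point masses on the path, going backward from the predecessor of $x^*$ to $x$. The result is $\kappa\phi(x)/(\|\phi(x)\|^2+\lambda)$. Here $\kappa$ is a product of $\ell-1$ factors of the form
$$\frac{\|\phi\|^2}{\|\phi\|^2+\lambda}\ge\frac1{1+\lambda B^2}\ge\gamma.$$
The resulting vector has $\mathcal N$ at most $2\gamma^{-2\ell}$, which proves the claim. ∎

Now let $x_0(Y,b),\dots,x_\ell(Y,b)$ be $\pi$-pairs whose labels begin with $(1,Y,0)$. Suppose the successor of $x_i$ is $x_{i-1}$, that $1\le\ell\le R$, and that $x_0$ reaches $x^*$ in between $1$ and $R$ steps.

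Choose the line by Lemma 5.3, for a space containing $b_j$ and the coordinates of each $\phi\circ x_i$. Fix $U\ge\max(100,B,R,\gamma^{-R},W,D)$.

**Lemma A.2.** *Under the hypotheses of Lemma A.1, let $n\ge1$ and $K=Un$. Suppose $\lambda K^{168}\le1$, and $(K^{-80},j)$ is one of the $W$ pairs. If*
$$\|\theta\|\le n,\qquad\|f_\theta\circ x_0-b_j\|_\omega\le e\le1/2,$$
*then some $\theta'$ satisfies $\|\theta'\|\le K^{85}$ and $\|f_{\theta'}\circ x_\ell-b_j\|_\omega\le e+4/U$.*

*Proof.* Let $\Lambda$ be the second moment matrix of $\phi\circ x_0$ under $\omega$. Set $\theta^{(0)}=(\Lambda+K^{-2})^{-1}\Lambda\theta$. By (1), replacing $\theta$ with $\theta^{(0)}$ increases the error by at most $n/K=1/U$.

We can write $\theta^{(0)}=\mathbb E_\omega[\phi(x_0)g]$, where $g=\phi(x_0)^\top(\Lambda+K^{-2})^{-1}\theta$ and $\|g\|_\omega\le Kn$. Lemma A.1 and the triangle inequality give $\mathcal N(\theta^{(0)})\le4U^3Kn$. So after applying at most $R$ matrices $L_\mu$, the predictions on $\pi$-pairs are bounded by $4U^5Kn\le K^7$.

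Let $\varepsilon=K^{-80}$ and $\omega'=\omega_{\varepsilon,j}$. For predictions bounded by $K^7$, the squared errors in fitting $b_j$ under $\omega$ and $\omega'$ differ by at most $24U^3K^{-6}\le U^{-2}$. Each change between the two laws therefore costs at most $1/U$.

Fix a pair $o$ whose label has $Y=0$ and $z=1$. Put $p=\lambda K^{168}$ and
$$\mu_i=(1-p)\delta_o+p\,\mathrm{Law}_{\omega'}(x_i),\qquad\theta^{(i)}=L_{\mu_i}\theta^{(i-1)}.$$
The target $u=Pf_{\theta^{(i-1)}}$ satisfies $|u(o)|\le K^7$. Define
$$\bar\theta=v/\varepsilon+\big(u(o)-f_{v/\varepsilon}(o)\big)\theta_4^*.$$
Then $\|\bar\theta\|\le K^{82}$. Also $f_{\bar\theta}(o)=u(o)$, and $f_{\bar\theta}\circ x_i=b_j$ under $\omega'$.

Let $e_i=\|f_{\theta^{(i)}}\circ x_i-b_j\|_{\omega'}$. Then $\|u-f_{\bar\theta}\|_{\mu_i}=\sqrt p\,e_{i-1}$, and (1) gives
$$e_i\le e_{i-1}+K^{-2},\qquad\|\theta^{(i)}\|\le K^{82}+K^{84}e_{i-1}.$$
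Since $e_0\le e+2/U$, every $e_i$ is at most $e+3/U\le1$. Take $\theta'=\theta^{(\ell)}$ and change back to $\omega$. ∎

**Proof of Theorem 5.1(b).** Suppose $\phi$ is tame. For $1\le t\le T$, let $x_t(Y,b)$ consist of the labels $(1,Y,0,b_t),\dots,(1,Y,0,b_1)$ followed by the sequence $x^*$. At $x_t$, the vector $\theta_i^*$ represents $b_{t,i}$ exactly.

Choose one line for all these pairs and signs. We can take $n=U=\lambda^{-O(c)}$, so Lemma A.2 applies when $c$ is small. It shows that every $b_{t,i}$ is within $1/2$ of the span of $\phi\circ x_T$. By (5), $d\ge\frac34(k-4)T$, which contradicts (2). ∎

**Proof of Theorem 5.4.** Use $c=c_J$ in the definition of $T$. Suppose $\phi$ is tame for both policies, and let $x_1^*,x_2^*$ be the pairs given by Lemma A.1. Let $\sigma_1,\dots,\sigma_J$ alternate between $1$ and $2$. Consider the $T^J$ distinct words
$$w=\sigma_J^{t_J}\cdots\sigma_1^{t_1},\qquad1\le t_i\le T.$$
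Build a tree $\tau(Y,b)$ as follows.

- Give these nodes and all their ancestors labels $(1,Y,0,b_w)$, with independent signs at different nodes.
- At each node $\sigma_J^{t_J}\cdots\sigma_{i+1}^{t_{i+1}}\sigma_i^{T+1}$, attach the tree of $x^*_{\sigma_i}$. These subtrees are disjoint from each other and from the nodes already labeled.
- Give all remaining nodes a fixed label.

For any subtree $\tau'$, the pair at $(\tau',0)$ is a $\pi$-pair for both policies. At the node $w$, each coordinate of $b_w$ is represented exactly.

Apply Lemma A.2 with $\pi_{\sigma_1}$ to move this representation back along the last block of $w$. Then apply it with $\pi_{\sigma_2}$ along the preceding block, and continue to the root. In stage $i$, the starting pair reaches $x^*_{\sigma_i}$ under $\pi_{\sigma_i}$ within $R=2T+1$ steps, as the lemma requires.

The successive norm bounds are $n_0=U$ and $n_i=(Un_{i-1})^{85}$. Choose one line for all the pairs on these paths, all the signs, and the $J$ amplitudes $(Un_{i-1})^{-80}$. Both $D$ and $W$ are at most $\lambda^{-O_J(c)}$. So we can take $8J\le U=\lambda^{-O_J(c)}$, and every application of the lemma is valid for small $c$.

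The final errors are at most $4J/U\le1/2$. Applying (5) at the root gives $d\ge\frac34(k-4)T^J$, a contradiction. ∎

### A.6 Proof of Theorem 5.2

**The MDP.** The states are sequences $b=(b_0,b_1,\dots)$ with $b_t\in\{\pm1\}^k$, together with absorbing states $o_{i,\pm}$. From $b$, the chain deletes $b_0$ with probability $\gamma$. Otherwise it picks $i$ uniformly and moves to $o_{i,b_{0,i}}$. Let $Q_i$ be $\pm1$ at $o_{i,\pm}$ and zero elsewhere, and set $r_i=Q_i-\gamma PQ_i$.

Let $\omega$ now be the uniform law on sequences, with matrices $\Lambda=\Lambda_\omega$ and $L=L_\omega$. Fix $i$ and put $v=\theta_i^*/\|\theta_i^*\|$. Then $f_v=0$ on all sequences. In this proof, write $\theta_t=L^tv$ and $f_t=f_{\theta_t}$. Suppose the theorem's conclusion fails.

**Allowed perturbations.** Draw $x\sim\omega$ together with random vectors $\delta,\delta'$ of norm at most $\eta$. Form the matrix $L_\mu$ with $(\phi+\delta,\ P\phi+\gamma\delta')$ in place of $(\phi,P\phi)$. We claim its spectral radius is at most $1/\gamma$.

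To see this, take $N$ independent draws. The sampled sequences and their shifts are almost surely all distinct. So we can perturb $\phi$ by $\delta$ at each sampled sequence and by $\delta'$ at its shift. Let $\mu$ be the empirical law and let $N\to\infty$. The claim follows by continuity of the spectral radius.

Put $\eta'=\eta/2$. For $\tau\in[-1,1]$, we use two families of perturbations.

1. Let $u$ be a unit vector and $\sigma$ an independent uniform sign. Take $\delta=\sigma\eta'v$ and $\delta'=\tau\sigma\eta'u$.
2. Let $|\rho|\le1$, with $h=\mathbb E_\omega[\rho\phi]$ satisfying $\|h\|\le\lambda/2$. Let $\sigma$ be a sign with $\mathbb E[\sigma\mid x]=\tau\rho(x)$, and let $\sigma'$ be an independent uniform sign. Take $\delta=\sigma(\eta'v-\tau h)+\sigma'\tau h$ and $\delta'=0$. Then $\|\delta\|\le\eta'+\lambda\le\eta$.

In both families the feature second moment is exactly $\Lambda+\eta'^2vv^\top$. The cross moment changes by $\tau\gamma\eta'^2vu^\top$ in the first family, and by $\tau(\eta'v-\tau h)\mathbb E_\omega[\rho P\phi]^\top$ in the second.

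The resulting matrix $L(\tau)$ is a polynomial of degree at most two. Since $f_v=0$ under $\omega$,
$$L(0)=L,\qquad L'(0)=\frac{vw^\top}{\lambda+\eta'^2},$$
where $w=\gamma\eta'^2u$ in the first family and $w=\eta'\mathbb E_\omega[\rho P\phi]$ in the second.

The polynomial $\operatorname{tr}L(\tau)^{t+1}$ is bounded by $d\gamma^{-t-1}$ on $[-1,1]$. Bernstein's inequality bounds its derivative at zero by its degree times this number. Hence
$$|w^\top\theta_t|\le4\lambda d\gamma^{-t-1}.\tag{7}$$

**The regressions are accurate.** For the first family, (7) gives
$$\|\theta_t\|\le A:=2^{12}H^2d\gamma^{-T-2}\qquad(t\le T).$$
For $t<T$, let $g=Pf_t-f_{t+1}$. Then $|g|\le2A$, and the normal equation says $\mathbb E_\omega[\phi g]=\lambda\theta_{t+1}$. So $\rho=g/(2A)$ is allowed in the second family, and (7) gives $\mathbb E_\omega[\rho Pf_t]\le A\sqrt\lambda$. Since $\mathbb E_\omega[\rho f_{t+1}]\ge0$,
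$$\|Pf_t-f_{t+1}\|_\omega^2\le2A^2\sqrt\lambda.\tag{8}$$

**Counting dimensions.** On sequences,
$$Pf_t(b)=\gamma f_t(b_1,b_2,\dots)+\alpha_t^\top b_0+\text{const},$$
where $\|\alpha_t\|_\infty\le A$ and $\alpha_0=e_i/(Hk\|\theta_i^*\|)$. Iterating (8) from $f_0=0$ shows that $f_t$ is within $2HA\lambda^{1/4}$ of
$$\text{const}+\sum_{s<t}\gamma^s\alpha_{t-1-s}^\top b_s$$
in $L^2(\omega)$.

Collect the coefficients of the signs, for all $i\le k$ and $1\le t\le T$, in a square matrix of order $n=kT$. It is triangular, with diagonal entries at least $\kappa=\gamma^T/(HkB)$ and operator norm at most $nA$. Its determinant is at least $\kappa^n$. So at least $n/2$ of its singular values are at least $\kappa^2/(nA)\ge\lambda^{O(c)}$.

The corresponding matrix of inner products $\langle f_t,b_{s,j}\rangle_\omega$ has rank at most $d$. It differs from the triangular matrix by at most $2\sqrt nHA\lambda^{1/4}\le\lambda^{1/4-O(c)}$ in operator norm. For small $c$, this forces $d\ge kT/2$, which contradicts (2). ∎
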